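# The Optimal Conservatism of Convex Inner Approximations in Robust MPC with Affine Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant, how far the worst-case conservatism of the lumped uncertainty SLS MPC method of Chen, Matni, Morari and Preciado can be reduced by convex methods that use affine state feedback. The model uncertainty and disturbances are $\ell_\infty$ norm-bounded, and the horizon is $T$. An inner approximation has *factor* $\lambda$ if, once all uncertainty bounds are multiplied by $\lambda$, it accepts every initial state from which some affine policy withstands the full time-varying uncertainty. The best factor of the lumped program is $\Theta(1/T)$. For all sufficiently large $T$, we prove that its filter-based extension has factor $\ln T/(50T)$ in every dimension. We then show that no inner approximation over affine policies with a convex feasible region has factor $\ln T/T$, whatever its size. Reaching that factor is also NP-hard when the dimensions are part of the input. Both impossibility results hold even if the returned policy need only withstand constant model uncertainty.

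## 1 Introduction

Robust model predictive control (MPC) requires a feedback policy that satisfies the constraints of a finite time optimal control problem (OCP) under every admissible uncertainty. With additive disturbances alone, the search over affine policies has an exact convex formulation, and the feasible initial states form a convex set [1]. Under model uncertainty, the size of the perturbation depends on the trajectory, and tractable methods solve inner approximations of the OCP.

Bujarbaruah et al. [2] replace all uncertainty by an additive term with a uniform bound. Chen, Matni, Morari and Preciado [3] use System Level Synthesis (SLS) to optimize one bound per time step together with the controller. Their lumped uncertainty program is exact for $T=1$, and they assess longer horizons numerically. Chen, Preciado, Morari and Matni [4] replace its diagonal disturbance filter by a block-lower-triangular one, and Sieber, Didier and Zeilinger [5] develop this filter-based method further. We know of no published worst-case bound on the conservatism of these SLS programs for $T>1$, or on what a better convex formulation could gain.

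Following Ben-Tal and Nemirovski [6], we measure conservatism by how much the uncertainty must be shrunk for an approximation to succeed. Our contributions are the following.

1. We prove that the filter-based program has factor $\ln T/(50T)$ for all large $T$, uniformly over systems, dimensions and polytopic constraints (Theorem 1). The best factor of the lumped program is $\Theta(1/T)$ (Proposition 1).
2. For all large $T$, we construct a system with 17 states and two inputs on which no inner approximation over affine policies with a convex feasible region has factor $\ln T/T$ (Theorem 2). Within this class, the guarantee of [3] can therefore be improved by order $\log T$ and no more.
3. We show that, over affine policies and in unrestricted dimension, attaining factor $\ln T/T$ is NP-hard, with no convexity assumption (Theorem 3).

Inapproximability is known for the real structured singular value [7]. Theorem 3 concerns finite horizon synthesis under unstructured uncertainty, and a linear program attains its threshold up to a constant.

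Section 2 states the problem, and Section 3 introduces the two SLS programs. Section 4 proves the logarithmic improvement, Section 5 proves its optimality, and Section 6 concludes. The longer proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. The sign of a vector is taken entrywise. Time indices range over $0,\dots,T-1$ unless stated otherwise.

## 2 Problem Formulation

An instance consists of a horizon $T$, a system

$$x_{t+1}=\hat Ax_t+\hat Bu_t+\eta_t,\qquad \eta_t=\Delta_{A,t}x_t+\Delta_{B,t}u_t+w_t, \tag{1}$$

with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$, bounds $\epsilon_A,\epsilon_B\ge0$ and $\sigma_w>0$, and compact polytopes $\mathcal X,\mathcal U,\mathcal X_T$. The polytopes are given by inequalities and have the origin in their interior. Uncertainty of *level* $\lambda\in(0,1]$ satisfies

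$$\|\Delta_{A,t}\|\le\lambda\epsilon_A,\qquad \|\Delta_{B,t}\|\le\lambda\epsilon_B,\qquad \|w_t\|\le\lambda\sigma_w .$$

**Problem 1 (Robust feasibility).** Given $x_0$, find affine maps $u_t=\pi_t(x_{0:t})$ such that $x_t\in\mathcal X$, $u_t\in\mathcal U$ and $x_T\in\mathcal X_T$ for all uncertainty of level $\lambda$.

For $x_0\ne0$, affine policies are equivalent to the linear policies of [3], because offsets can be absorbed into the gains on $x_0$.

Let $\mathcal F_{\rm tv}(\lambda)$ be the set of $x_0$ for which Problem 1 is solvable. Let $\mathcal F_{\rm c}(\lambda)\supseteq\mathcal F_{\rm tv}(\lambda)$ be the corresponding set when $\Delta_A,\Delta_B$ are constant in time, as in [3]. In the time-varying case, rank-one choices of the matrices show that $\eta_t$ can be any vector with

$$\|\eta_t\|\le\lambda(\epsilon_A\|x_t\|+\epsilon_B\|u_t\|+\sigma_w). \tag{2}$$

**Definition 1.** An *inner approximation* assigns to each instance and level a feasible region $\mathcal M(\lambda)\subseteq\mathcal F_{\rm c}(\lambda)$. It is *convex* if this region is always convex. It has *factor* $\lambda$ at horizon $T$ if $\mathcal F_{\rm tv}(1)\subseteq\mathcal M(\lambda)$ for every instance with that horizon.

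Every program that certifies an affine policy and is jointly convex in $x_0$ and its decision variables is a convex inner approximation. Its size and parameterization are unrestricted.

**Problem 2 (Optimal conservatism).** Find the order in $T$ of the best factor of a convex inner approximation, and of a polynomial-time one.

**Remark 1.** The SLS programs below protect against time-varying uncertainty, so they have no positive factor relative to $\mathcal F_{\rm c}(1)$, already for $T=2$. To see this, take a scalar system with $\hat A=\hat B=\epsilon_B=0$ and $\epsilon_A=x_0=1$. Let $\mathcal X=[-3,3]$ and $\mathcal X_T=[-2\sigma_w,3]$, where $\sigma_w<\lambda^2/2$. Constant uncertainty of level one respects these constraints, whereas time-varying uncertainty of level $\lambda$ can give $x_2=-\lambda^2$. This is why Definition 1 uses $\mathcal F_{\rm tv}(1)$. The choice only strengthens our impossibility results.

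## 3 SLS-based inner approximations

### 3.1 The lumped and filter-based programs

The filter-based program searches for scalars $\sigma_t$ and affine functions $x_t,u_t,\ell_t$ of $\tilde w_{0:t-1}$ such that, whenever all $\|\tilde w_s\|\le1$,

$$x_{t+1}=\hat Ax_t+\hat Bu_t+\ell_t+\sigma_t\tilde w_t, \tag{3a}$$

$$x_t\in\mathcal X,\qquad u_t\in\mathcal U,\qquad x_T\in\mathcal X_T, \tag{3b}$$

$$\|\ell_t\|+\lambda(\epsilon_A\|x_t\|+\epsilon_B\|u_t\|+\sigma_w)\le\sigma_t. \tag{3c}$$

These are the constraints of [5, problem (23)], which builds on [4], specialized to our uncertainty sets. The coefficients of $x_t,u_t$ are the system responses. The coefficients of $\ell_t$ are the offset and the off-diagonal blocks of the filter.

Constraint (3c) consists of at most $8n_x^2n_u$ affine inequalities in $\tilde w$. An inequality $c+g^\top\tilde w\le0$ holds on the unit cube exactly when $c+\|g\|_1\le0$. Hence (3) is a linear program of polynomial size, jointly in $x_0$ and its variables. We denote its feasible region by $\mathcal M_{\rm filt}(\lambda)$.

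A solution defines an affine policy: since $\sigma_t>0$, one recovers $\tilde w_t$ from the measured $x_{t+1}$ through (3a). By induction, (2) and (3c) give $\|\tilde w_t\|\le1$. Thus $\mathcal M_{\rm filt}(\lambda)\subseteq\mathcal F_{\rm tv}(\lambda)$.

Write $x_t=\hat x_t+\sum_{s<t}\Phi^x_{t,s}\tilde w_s$, and similarly for $u_t$. The lumped program of [3] sets $\ell_t=0$ and strengthens (3c) to

$$\lambda\Big[\epsilon_A\Big(\|\hat x_t\|+\sum_{s<t}\|\Phi^x_{t,s}\|\Big)+\epsilon_B\Big(\|\hat u_t\|+\sum_{s<t}\|\Phi^u_{t,s}\|\Big)+\sigma_w\Big]\le\sigma_t. \tag{4}$$

### 3.2 Geometry of the lumped uncertainty

Fix $x_0\in\mathcal F_{\rm tv}(1)$ and an affine policy that is feasible at level one. Under this policy, $x_t$ and $u_t$ are linear functions of $y=(y_*,\eta_0,\dots,\eta_{T-1})$, evaluated at $y_*=1$. Let $o=(1,0,\dots,0)$, and let $\iota_tv$ be the vector with $v$ in block $\eta_t$ and zeros elsewhere. Define

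$$\rho_t(y)=\epsilon_A\|x_t(y)\|+\epsilon_B\|u_t(y)\|+\sigma_w|y_*|,$$

$$\mathcal V=\{y:\ y_*=1,\ \|\eta_t\|\le\rho_t(y)\text{ for all }t\}.$$

Each $\rho_t$ is a seminorm depending only on $y_*$ and $\eta_{0:t-1}$. The set $\mathcal V$ is compact and contains a neighborhood of $o$ in the hyperplane $y_*=1$.

Let $\mathcal P$ be the compact set of functionals

$$f(y)=y_*+\sum_tf_t^\top\eta_t$$

that are nonnegative on $\mathcal V$, and put $|y|_{\mathcal P}=\max_{f\in\mathcal P}|f(y)|$. If $y_*=1$ and $f(y)\ge0$ for all $f\in\mathcal P$, then $y\in\operatorname{conv}\mathcal V$ by separation. Its trajectory then satisfies (3b).

To solve (3), it therefore suffices to find $\ell_t,\sigma_t$ such that every $y$ with $y_*=1$ and $\eta_t=\ell_t+\sigma_t\tilde w_t$, $\|\tilde w_t\|\le1$, satisfies

$$\|\ell_t\|+\lambda\rho_t(y)\le\sigma_t\ \text{ for all }t,\qquad f(y)\ge0\ \text{ for all }f\in\mathcal P. \tag{5}$$

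We multiply $\eta_t,\rho_t,\ell_t,\sigma_t$ by the positive number $\max_{f\in\mathcal P}\|f_t\|_1$. This change of units preserves (5) and gives the normalization

$$\max_{f\in\mathcal P}\|f_t\|_1=1\quad\text{for every }t. \tag{6}$$

Finally, let $\mathcal K_t$, $0\le t\le T$, be the convex cone generated by the $y\in\mathcal V$ with $\eta_s=0$ for all $s\ge t$.

**Lemma 1.**

(a) If $y\in\mathcal K_t$ and $\|v\|\le\rho_t(y)$, then $y+\iota_tv\in\mathcal K_{t+1}$. Consequently, $\|f_t\|_1\rho_t(y)\le f(y)$ for all $f\in\mathcal P$ and $y\in\mathcal K_t$.

(b) For all $y$ and $v$, we have $\rho_t(y)\le|y|_{\mathcal P}$ and $|\iota_tv|_{\mathcal P}\le\|v\|$.

*Proof.* (a) Assume $y\neq0$, and write $y=\sum_ic_iy^i$ with generators $y^i$ and $c_i>0$. Then $r=\sum_ic_i\rho_t(y^i)$ is positive and at least $\rho_t(y)$. Adding $\iota_t\rho_t(y^i)v/r$ to each $y^i$ proves the first claim. For the second, take $v=-\rho_t(y)\operatorname{sign}f_t$.

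(b) The second inequality follows from (6). For the first, choose a linear functional $z$ with $|z|\le\rho_t$ everywhere and $z(y)=\rho_t(y)$. Choose $f\in\mathcal P$ with $\|f_t\|_1=1$, and let $\bar f$ be $f$ with its blocks $s\ge t$ set to zero. Applying (a) to truncations of points of $\mathcal V$ shows that $\bar f\pm z\ge0$ on $\mathcal V$.

A functional that is nonnegative on $\mathcal V$ and vanishes at $o$ is zero. Hence $\bar f\pm z=c^\pm f^\pm$, where $f^\pm\in\mathcal P$ and $c^\pm=1\pm z(o)\ge0$. Thus $2z=c^+f^+-c^-f^-$ with $c^++c^-=2$, which gives $z(y)\le|y|_{\mathcal P}$. ∎

### 3.3 Conservatism of the lumped program

**Proposition 1.** The lumped program has factor $(3^{1/T}-1)/2$. It has no factor larger than $2^{1/T}-1$.

*Proof.* Take $\ell_t=0$ and $\sigma_t=\lambda(1+2\lambda)^t$ in the units (6). Lemma 1(b) gives $\rho_t(o)\le1$ and $\rho_t(\iota_sv)\le\|v\|$. Apply the latter bound separately to the state and input terms. The rescaled left side of (4) is then at most $\lambda(1+2\sum_{s<t}\sigma_s)=\sigma_t$. Also $f(y)\ge1-\sum_t\sigma_t\ge0$ when $(1+2\lambda)^T\le3$.

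For the converse, take a scalar system with $\hat A=\epsilon_A=x_0=1$ and $\hat B=\epsilon_B=0$. By induction, its level-one trajectories stay in

$$\mathcal X=\mathcal X_T=[-2^T\sigma_w,\ 2^T(1+\sigma_w)].$$

Constraint (4) forces $\sigma_t\ge\lambda(1+\sum_{s<t}\sigma_s)$, and so $\sum_t\sigma_t\ge(1+\lambda)^T-1$. The terminal constraint requires $\sum_t\sigma_t\le1+2^T\sigma_w$. Let $\sigma_w\to0$. ∎

This baseline parallels the theorem of Defant, Mastyło and Pérez that the Boolean radius in $T$ variables is $2^{1/T}-1$ [8, Theorem 2.1]. Their extremal function is also built from the product $\prod_t(1+\delta_t)$.

## 4 A logarithmic improvement through filtering

In the last example, the perturbations become small as the state approaches its lower constraint. A diagonal filter cannot express this dependence, but off-diagonal blocks can.

The next lemma extends this observation to every instance. Up to a total error sublinear in $T$, a perturbation $v$ at time $t$ acts on all valid constraints like the addition of $(p_t^\top v)\Gamma_t$, where $\Gamma_t$ is a nonnegative combination of safe histories. Perturbations with $p_t^\top v\ge0$ are therefore almost harmless.

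**Lemma 2.** In the setting of Section 3.2, there are numbers $m_t\in(0,1]$, vectors $p_t,b_t\in\mathbb R^{n_x}$ and points $\Gamma_t\in\mathcal K_t$ with

$$\|b_t\|\le1,\qquad p_t^\top b_t=\|p_t\|_1\le1,$$

such that, for all $t$ and all $s<t$,

$$\rho_t(o)\le m_t,\qquad m_s\rho_t(\Gamma_s)\le m_t,\qquad m_s\rho_t(\iota_sb_s)\le2m_t, \tag{7}$$

and, for all $f\in\mathcal P$,

$$\sum_tm_t\,\|f_t-f(\Gamma_t)p_t\|_1\le23\,T^{7/8}. \tag{8}$$

*Proof.* The proof is given in Appendix A.1. ∎

**Theorem 1.** The filter-based program has factor $\lambda\in(0,1]$ at horizon $T$ whenever

$$46\lambda T^{7/8}(1+4\lambda)^T(1+\lambda)^T\le(1-\lambda)^T. \tag{9}$$

In particular, it has factor $\ln T/(50T)$ for all $T$ above an absolute constant.

*Proof.* We construct a solution of (5). Set

$$\bar a_t=(1+4\lambda)^tm_t,\qquad e_t=46\lambda T^{7/8}(1+4\lambda)^T(1+\lambda)^t,$$

where $e_t$ is defined for $0\le t\le T$. Let

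$$\zeta_t=\lambda\bar a_t\,p_t^\top(b_t+\tilde w_t)\in[0,2\lambda\bar a_t].$$

Put $\Gamma_{-1}=o$ and $\zeta_{-1}=1$. For $s\ge-1$, define deterministic points by

$$\Gamma_{s,s+1}=\Gamma_s,\qquad \Gamma_{s,t+1}=\Gamma_{s,t}-\lambda\rho_t(\Gamma_{s,t})\,\iota_tb_t\quad(t>s).$$

Lemma 1(a) gives $\Gamma_{s,t}\in\mathcal K_t$ and

$$f(\Gamma_{s,t+1})\ge(1-\lambda)f(\Gamma_{s,t})\quad\text{for all }f\in\mathcal P. \tag{10}$$

The filter is

$$a_t=\sum_{s=-1}^{t-1}\zeta_s\rho_t(\Gamma_{s,t}),\qquad \ell_t=\lambda(\bar a_t-a_t)b_t,\qquad \sigma_t=\lambda(\bar a_t+e_t).$$

Both $a_t$ and $\ell_t$ are affine in $\tilde w_{0:t-1}$, as required.

*The bound $a_t\le\bar a_t$.* Expand the recursion for $\Gamma_{s,t}$ and use the triangle inequality. By (7) and induction,

$$
\begin{aligned}
a_t&\le\rho_t(o)+\sum_{s=0}^{t-1}\big[\zeta_s\rho_t(\Gamma_s)+\lambda a_s\rho_t(\iota_sb_s)\big]\\
&\le m_t\Big(1+4\lambda\sum_{s=0}^{t-1}(1+4\lambda)^s\Big)=\bar a_t .
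\end{aligned}
$$

*Decomposition of the filter output.* We have

$$\eta_t=\ell_t+\sigma_t\tilde w_t=-\lambda a_tb_t+\lambda\bar a_t(b_t+\tilde w_t)+\lambda e_t\tilde w_t.$$

By induction, the prefix $y^t=o+\sum_{s=0}^{t-1}\iota_s\eta_s$ therefore satisfies

$$y^t=\sum_{s=-1}^{t-1}\zeta_s\Gamma_{s,t}+r_t, \tag{11}$$

where

$$r_t=\sum_{s=0}^{t-1}\big[\lambda\bar a_s\iota_s(b_s+\tilde w_s)-\zeta_s\Gamma_s+\lambda e_s\iota_s\tilde w_s\big].$$

Applying $f\in\mathcal P$ to the first two terms in the bracket gives $\lambda\bar a_s(f_s-f(\Gamma_s)p_s)^\top(b_s+\tilde w_s)$. Hence (6) and (8) imply

$$|r_t|_{\mathcal P}\le2\lambda(1+4\lambda)^T\cdot23T^{7/8}+\lambda\sum_{s=0}^{t-1}e_s=e_t .$$

*Verification of (5).* By (11) and Lemma 1(b), $\rho_t(y^T)=\rho_t(y^t)\le a_t+e_t$. Thus

$$\|\ell_t\|+\lambda\rho_t(y^T)\le\lambda(\bar a_t-a_t)+\lambda(a_t+e_t)=\sigma_t .$$

Every term $\zeta_sf(\Gamma_{s,T})$ is nonnegative. Keeping only $s=-1$ and using (10), we obtain

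$$f(y^T)\ge(1-\lambda)^T-e_T,$$

which is nonnegative by (9).

For $\lambda=\ln T/(50T)$, the left side of (9) is at most $T^{-1/40}\ln T$ and the right side is $(1-o(1))T^{-1/50}$. So (9) holds for all large $T$. ∎

## 5 Limits of inner approximation

We now build instances in which the controller must divide a perturbation between two budgets. One budget is fixed, and the other evolves under multiplicative uncertainty. At level $\ln T/T$, either budget can end up much smaller than the other. An affine policy must nevertheless use the same gain in both cases.

### 5.1 Construction

Let $\mathcal E$ be a family of nonempty subsets of $\{1,\dots,m\}$, each of size at most three. A set $J$ *splits* $\mathcal E$ if every $E\in\mathcal E$ meets both $J$ and its complement. For an integer $L\ge1$, set

$$T=L+m+2,\qquad d=m+3,\qquad \epsilon_A=0,\qquad \epsilon_B=1,$$

$$\theta=2^{-L},\qquad \sigma_w=\frac{\theta^2}{6m},\qquad U=2^{L+2},\qquad \Lambda=\frac{T^2U}{\sigma_w}.$$

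**Dynamics.** The input is $u_t=(u_t^0,\dots,u_t^m)$. Let $\eta^1_t,\eta^2_t$ be the first two coordinates of $\eta_t$. The state $x_t$ has $d^2+1$ coordinates, called registers, one for each scalar in

$$h,\qquad (u_s,\eta^1_s,\eta^2_s)\quad\text{for }t-d\le s\le t-1.$$

Here $h$ is a constant supplied by the initial state.

The first two rows of $\hat A$ and $\hat B$ are zero, so the first two registers contain exactly $\eta^1_{t-1},\eta^2_{t-1}$. All other registers store their scalar multiplied by $\Lambda$, through the following nominal updates:

- The register for $h$ copies itself.
- The newest input registers receive $\Lambda$ times the input.
- The second newest registers for $\eta^1,\eta^2$ receive $\Lambda$ times the first two registers.
- Each remaining register copies its predecessor in the delay line.

These rules define time-invariant matrices $\hat A,\hat B$. Uncertainty acts on all registers according to (1). The *reading* of a register is its content, divided by $\Lambda$ except for the first two registers.

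The initial state $x(a,h)$ records $h$ and the fictitious past $u_s=(a,0,\dots,0)$, $\eta^1_s=\eta^2_s=0$ for $s<0$. It is linear in $(a,h)$.

**Constraints.** Let $\mathcal U=\{u:\|u\|\le U\}$. The inequalities (C1)–(C4) below are imposed on readings. The set $\mathcal X$ requires $\|x\|\le2\Lambda U$ and, for the two oldest recorded times $s-1$ and $s$,

$$|u^0_s-u^0_{s-1}-\eta^1_{s-1}|\le\sigma_w,\qquad |u^j_s|\le\sigma_w\quad(1\le j\le m). \tag{C1}$$

As $t$ runs up to $T$, this covers all times $0\le s\le L$ and no later ones.

At time $T$, the registers cover times $L-1,\dots,T-1$. Write

$$\gamma=u^0_L,\qquad z_j=u^j_{L+j},\qquad v_j=u^j_{T-1}\qquad(1\le j\le m).$$

The terminal set is the subset of $\mathcal X$ on which

$$|u^i_{L+j}|\le\sigma_w\qquad(1\le j\le m,\ \ 0\le i\le m,\ \ i\ne j), \tag{C2}$$

$$\sum_{j\in E}z_j\ge\max\{\gamma,h\}-\theta\qquad(E\in\mathcal E), \tag{C3}$$

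$$|v_j|\le\gamma+\theta,\qquad |\eta^2_{L+j}-v_j|\le h+\theta\qquad(1\le j\le m). \tag{C4}$$

All three sets are compact polytopes with the origin in their interior. The two budgets are $\gamma$ and $h$.

**Lemma 3.** Let $a,h\in[0,2]$ and $J\subseteq\{1,\dots,m\}$. Suppose that $a=0$ or every $E\in\mathcal E$ meets $J$. Suppose also that $h=0$ or every $E\in\mathcal E$ meets the complement of $J$. Then $x(a,h)\in\mathcal F_{\rm tv}(1)$.

*Proof.* An explicit policy is given in Appendix A.2. ∎

**Lemma 4.** Let $\lambda\in(0,1]$ satisfy $\lambda(1+\lambda)^L>24$. If $x(1,1)\in\mathcal F_{\rm c}(\lambda)$, then some set splits $\mathcal E$.

*Proof.* Appendix A.3 extracts such a set from the feedback gains. ∎

### 5.2 Convex and polynomial-time methods

If $\lambda=\ln T/T$ and $T-\sqrt T\le L\le T$, then $L\ln(1+\lambda)=\ln T-o(1)$. Hence there is an absolute constant $T_0$ such that, for all such $L$,

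$$\lambda(1+\lambda)^L=(1-o(1))\ln T>24\qquad(T\ge T_0). \tag{12}$$

**Theorem 2.** Let $T\ge4$ and $\lambda\in(0,1]$ satisfy $\lambda(1+\lambda)^{T-3}>24$. There is an instance with $n_x=17$ and $n_u=2$ in which two states of $\mathcal F_{\rm tv}(1)$ have their midpoint outside $\mathcal F_{\rm c}(\lambda)$. In particular, for all large $T$, no convex inner approximation has factor $\ln T/T$ or larger.

*Proof.* Take $m=1$ and $\mathcal E=\{\{1\}\}$. Lemma 3, with $J=\{1\}$ and $J=\emptyset$ respectively, places $x(2,0)$ and $x(0,2)$ in $\mathcal F_{\rm tv}(1)$. No set splits $\mathcal E$, so Lemma 4 excludes their midpoint $x(1,1)$ from $\mathcal F_{\rm c}(\lambda)$. Thus no convex set lies between $\mathcal F_{\rm tv}(1)$ and $\mathcal F_{\rm c}(\lambda)$. The last claim follows from (12). ∎

**Theorem 3.** Given a rational instance of arbitrary dimension, a rational $x_0$, and $T$ in unary, it is NP-hard to distinguish

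$$x_0\in\mathcal F_{\rm tv}(1)\qquad\text{from}\qquad x_0\notin\mathcal F_{\rm c}(\ln T/T).$$

Unless $\mathrm P=\mathrm{NP}$, no inner approximation whose feasibility is decidable in polynomial time has factor $\ln T/T$ or larger for all large $T$.

*Proof.* Deciding whether a family of sets of size at most three can be split is NP-complete [9, problem SP4]. Given such a family, take $T=\max\{T_0,(m+2)^2\}$, $L=T-m-2$ and $x_0=x(1,1)$. The instance has polynomial dimensions, and its entries have $O(T)$ bits.

If the family can be split, Lemma 3 gives the first alternative. Otherwise, Lemma 4 and (12) give the second. An inner approximation with the stated factor accepts $x_0$ in the first case and rejects it in the second. ∎

## 6 Conclusion

Under $\ell_\infty$ norm-bounded uncertainty, the best factor of a convex inner approximation over affine policies lies between $\ln T/(50T)$ and $\ln T/T$ for all large $T$. Unless $\mathrm P=\mathrm{NP}$, polynomial-time methods cannot guarantee the latter value either. The lumped program of [3] is within order $\log T$ of this limit, and the filter-based program of [4, 5] attains it up to a constant.

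These results concern worst-case feasibility and give no bound on cost. The constants are not optimized, and Theorem 1 improves on Proposition 1 only at horizons far beyond practical use. The hard instances have coefficients exponential in $T$, though of polynomial bit length. The impossibility results do not cover nonlinear prediction policies, such as vertex interpolation in tube MPC.

## A Appendix

### A.1 Proof of Lemma 2

Under symmetric random uncertainty, each $f\in\mathcal P$ becomes a nonnegative martingale. The expected geometric mean of two such martingales drops whenever their relative increments differ, and its total drop is at most one. This is the classical Hellinger affinity argument [10]. We use it to compare every $f$ with a few reference functionals. Throughout, $\beta=T^{-1/8}$, so that $\beta T=T^{7/8}$.

**Step 1: reference functionals.** Initially, all times are unassigned. While some $f\in\mathcal P$ has $\|f_t\|_1\ge\beta$ at $\beta T$ or more unassigned times, call it $f^k$ and assign those times to a new group $S_k$. This produces at most $1/\beta$ groups. Let $S$ be their union. By the stopping rule and (6),

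$$\sum_{t\notin S}\|f_t\|_1\le2\beta T\quad\text{for all }f\in\mathcal P. \tag{13}$$

For $t\in S_k$, set $p_t=f^k_t/\|f^k_t\|_1$ and $b_t=\operatorname{sign}p_t$. For $t\notin S$, set $p_t=b_t=0$ and $\Gamma_t=0$.

**Step 2: random uncertainty.** Given deterministic vectors $v_t$ with $\|v_t\|\le1$ and independent uniform signs $\varepsilon_t,\varepsilon'_t$, define

$$\xi_t=\tfrac12(\varepsilon_tb_t+\varepsilon'_tv_t),\qquad Y_0=o,\qquad R_t=\rho_t(Y_t),\qquad Y_{t+1}=Y_t+R_t\iota_t\xi_t .$$

Then $Y_t\in\mathcal V\cap\mathcal K_t$ is a martingale, and $R_t>0$. Lemma 1(a), applied to an $f$ with $\|f_t\|_1=1$, gives $\mathbb ER_t\le1$. Let

$$N_t=1+\sum_{s<t}R_s,\qquad G_t=\{\beta N_t\le TR_t\}.$$

We have $f(Y_t)\le N_t$ for all $f\in\mathcal P$, and $\mathbb EN_t\le T$. The latter gives

$$\mathbb E[R_t\mathbf 1_{G_t^c}]\le\beta. \tag{14}$$

Call the process with $v=0$ *canonical*. Using this process, define $m_t=\mathbb ER_t$ for every $t$. For $t\in S_k$, define

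$$\Gamma_t=\frac{\mathbb E[\omega_tY_t]}{m_t},\qquad \omega_t=\mathbf 1_{G_t}\frac{R_t\|f^k_t\|_1}{f^k(Y_t)}.$$

Lemma 1(a) shows that the denominator is positive and that $0\le\omega_t\le1$. In particular, $\Gamma_t\in\mathcal K_t$.

Jensen's inequality gives $\mathbb E\rho_t(Y_s)\le m_t$ for $s\le t$ in the canonical process. This proves the first two inequalities in (7). Every seminorm satisfies $\rho(y+r)+\rho(y-r)\ge2\rho(r)$. Therefore

$$m_t\ge\mathbb E\rho_t(Y_{s+1})\ge\tfrac12m_s\rho_t(\iota_sb_s)\qquad(s<t),$$

which proves the third.

We also need

$$\mathbb ER_t\ge m_t\quad\text{for every choice of }v. \tag{15}$$

Let $Q_s^v\phi(y)=\mathbb E\phi(y+\rho_s(y)\iota_s\xi_s)$. These operators preserve pointwise order. For convex $\phi$, averaging over $\varepsilon'_s$ gives $Q^v_s\phi\ge Q^0_s\phi$.

Moreover, $Q^0_s\phi$ is convex. Indeed, $\mathbb E\phi(y+r\iota_s\xi_s)$ is jointly convex in $(y,r)$ and even in $r$, hence nondecreasing for $r\ge0$. Substituting the nonnegative convex function $r=\rho_s(y)$ preserves convexity. Backward induction now gives $Q_0^v\cdots Q_{t-1}^v\rho_t\ge Q_0^0\cdots Q_{t-1}^0\rho_t$. Evaluating at $o$ proves (15).

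**Step 3: comparison with the references.** Fix $f\in\mathcal P$, a choice of $v$, and a group $S_k$. Put $M_t=f(Y_t)$ and $M'_t=f^k(Y_t)$. These are nonnegative martingales of mean one. Let $\mathbb E_t$ denote conditioning on the signs before time $t$. Concavity and telescoping give

$$\delta_t:=\sqrt{M_tM'_t}-\mathbb E_t\sqrt{M_{t+1}M'_{t+1}}\ge0,\qquad \sum_t\mathbb E\delta_t\le1 .$$

For $t\in S_k$, we have $M'_t\ge\beta R_t>0$. Define

$$X_t=R_t\Big|f_t^\top\xi_t-\frac{M_t}{M'_t}(f^k_t)^\top\xi_t\Big|.$$

For $\alpha,\alpha'\in[-1,1]$,

$$\tfrac12\sqrt{(1+\alpha)(1+\alpha')}+\tfrac12\sqrt{(1-\alpha)(1-\alpha')}\le1-\tfrac18(\alpha-\alpha')^2 .$$

To check this, write $\alpha=\cos\varphi$ and $\alpha'=\cos\varphi'$ with angles in $[0,\pi]$. The left side equals $\cos\frac{\varphi-\varphi'}2$, and $|\alpha-\alpha'|\le2|\sin\frac{\varphi-\varphi'}2|$.

If $M_t>0$, apply this inequality to $\alpha=R_tf_t^\top\xi_t/M_t$ and $\alpha'=R_t(f^k_t)^\top\xi_t/M'_t$. Both lie in $[-1,1]$ by Lemma 1(a). Since $\xi_t$ is symmetric and $|\alpha-\alpha'|=X_t/M_t$, we obtain

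$$\mathbb E_tX_t^2\le8\delta_tM_t\sqrt{M_t/M'_t}.$$

This also holds if $M_t=0$, because then $f_t=0$ and $X_t=0$.

On $G_t$, we have $M_t\le N_t\le TR_t/\beta\le TM'_t/\beta^2$. Cauchy–Schwarz therefore gives

$$\big(\mathbb E[\mathbf 1_{G_t}X_t]\big)^2\le\frac{8\sqrt T}{\beta}\big(\mathbb E\sqrt{\delta_tM_t}\big)^2\le\frac{8\sqrt T}{\beta}\,\mathbb E\delta_t .$$

Sum over $t\in S_k$ and then over the groups, defining each $X_t$ by the reference of its own group. Another application of Cauchy–Schwarz yields

$$\sum_{t\in S}\mathbb E[\mathbf 1_{G_t}X_t]\le\Big(T\cdot\frac{8\sqrt T}{\beta^2}\Big)^{1/2}\le3\beta T. \tag{16}$$

**Step 4: approximation of $f_t$.** First take $v=0$. For $t\in S_k$,

$$X_t=\tfrac12R_t\Big|f_t^\top b_t-\|f^k_t\|_1\frac{M_t}{M'_t}\Big|.$$

The definition of $\Gamma_t$ and (14) give $m_t|f_t^\top b_t-f(\Gamma_t)|\le2\mathbb E[\mathbf 1_{G_t}X_t]+\beta$. By (16),

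$$\sum_{t\in S}m_t|f_t^\top b_t-f(\Gamma_t)|\le7\beta T. \tag{17}$$

Next let $q_t=f_t-(f_t^\top b_t)p_t$, so that $\|q_t\|_1\le2$. Choose $v_t=0$ outside $S$, and

$$v_t=\tfrac12\big(\operatorname{sign}q_t-(p_t^\top\operatorname{sign}q_t)\,b_t\big)\qquad(t\in S).$$

For $t\in S$, we have $\|v_t\|\le1$, $p_t^\top v_t=0$ and $f_t^\top v_t=\|q_t\|_1/2$. Averaging over $\varepsilon'_t$ in the corresponding process gives $\mathbb E_tX_t\ge R_t\|q_t\|_1/4$. By (14) and (15),

$$\mathbb E[\mathbf 1_{G_t}X_t]\ge\tfrac14(m_t-\beta)\|q_t\|_1 .$$

Hence (16) implies

$$\sum_{t\in S}m_t\|q_t\|_1\le14\beta T. \tag{18}$$

For $t\in S$, we have $\|f_t-f(\Gamma_t)p_t\|_1\le\|q_t\|_1+|f_t^\top b_t-f(\Gamma_t)|$. Since $m_t\le1$, adding (13), (17) and (18) proves (8). ∎

### A.2 Proof of Lemma 3

Use the policy

$$u^0_0=a,\qquad u^0_{t+1}=u^0_t+\eta^1_t\quad(t<L),$$

$$(z_j,v_j)=\begin{cases}(\gamma,\ \eta^2_{L+j}),&j\in J,\\ (h,\ 0),&j\notin J,\end{cases}$$

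with all other input components zero. It is causal and affine, because $\eta_t^1,\eta^2_t$ are coordinates of $x_{t+1}$.

We first check the constraints for the true signals. Conditions (C1) and (C2) hold with zero tolerance. For $t\le L$, we have $|\eta^1_t|\le|u^0_t|+\sigma_w$, so induction gives

$$|u^0_t|+\sigma_w\le2^t(a+\sigma_w),\qquad u^0_t\ge-(2^t-1)\sigma_w .$$

Put $\kappa=2^L\sigma_w=\theta/(6m)$. Then $\gamma\ge-\kappa$, all $z_j\ge-\kappa$, and $|\gamma|\le\kappa$ if $a=0$.

If $E$ meets $J$, then $\sum_{j\in E}z_j\ge\gamma-m\kappa$. Otherwise $a=0$, and the sum is at least $0\ge\gamma-\kappa$. The sum is also at least $h-m\kappa$, since $E$ meets the complement of $J$ or $h=0$.

For $j\in J$, we have $|v_j|\le|\gamma|+\sigma_w\le\gamma+3\kappa$ and $\eta^2_{L+j}-v_j=0$. For $j\notin J$, we have $|v_j|=0\le\gamma+\kappa$ and $|\eta^2_{L+j}|\le h+\sigma_w$. Thus (C3) and (C4) hold with tolerance $\theta/2$.

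These bounds also give $\|u_t\|\le U$ and $\|\eta_t\|\le U$. Each reading therefore differs from its true value by at most $TU/\Lambda=\sigma_w/T$. Every linear inequality in (C1)–(C4) involves at most $m+2\le T$ readings, with coefficients $\pm1$. Passing to readings changes it by at most $\sigma_w\le\theta/2$, which the tolerances allow. Finally, all registers have magnitude at most $2\Lambda U$. ∎

### A.3 Proof of Lemma 4

Fix an affine policy that is feasible from $x(1,1)$ under constant uncertainty of level $\lambda$. In closed loop, $v_j$ is an affine function of $\eta_0,\dots,\eta_{T-2}$. Let $c_j$ be its coefficient on $\eta^2_{L+j}$.

**Step 1: uncertainty scenarios.** Choose $j\in\{1,\dots,m\}$, $\delta\in\{\pm\lambda\}$ and $\delta'\in\{0,\pm\lambda\}$. Let $\Delta_B$ be the constant matrix with

$$\Delta_Bu=(\delta u^0,\ \delta'u^j,\ 0,\dots,0).$$

Its norm is $\lambda$. Set $w^1_t=-\delta u^0_t$ for $L<t\le T-2$, and $w^2_t=-\delta'u^j_t$ for $t\le T-2$ with $t\ne L+j$. Clip these values to $[-\lambda\sigma_w,\lambda\sigma_w]$, and set all other disturbance entries to zero.

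This scenario is admissible, and all its readings are exact. Feasibility gives (C1) and (C2), so the clipping is never active. Up to time $T-2$, the only possibly nonzero entries of the lumped uncertainty are therefore

$$\eta^1_t=\delta u^0_t\quad(t\le L),\qquad \eta^2_{L+j}=\delta'z_j .$$

For $\delta'=0$, the scenario does not depend on $j$. Denote its values for $\delta=\pm\lambda$ by $\gamma^\pm$ and $z_j^\pm$.

For fixed $\delta$, changing $\delta'$ leaves all inputs through time $L+j$ unchanged. Among the arguments of $v_j$, it changes only $\eta^2_{L+j}$. Applying (C4) for both $\delta'=\lambda$ and $\delta'=-\lambda$, and taking half the difference, gives

$$\lambda|c_j|\,|z_j^-|\le\gamma^-+\theta,\qquad \lambda|1-c_j|\,|z_j^+|\le1+\theta. \tag{19}$$

**Step 2: the splitting set.** Let $P=(1+\lambda)^L$. Then $P>24$, $\theta\le1/P$ and $(1-\lambda)^L\le1/P$. Iterating (C1) gives

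$$|\gamma^\pm-(1\pm\lambda)^L|\le2^{L+1}\sigma_w\le\theta .$$

Consequently, $\gamma^-+\theta\le3/P$ and $\gamma^+\ge P-\theta$.

Let $E\in\mathcal E$. Since $|E|\le3$, condition (C3) provides $i,j\in E$ with

$$z_i^-\ge\frac{1-\theta}3\ge\frac14,\qquad z_j^+\ge\frac{P-2\theta}{3}\ge\frac P4 .$$

By (19) and $\lambda P>24$,

$$|c_i|\le\frac{12}{\lambda P}<\frac12,\qquad |1-c_j|\le\frac{5}{\lambda P}<\frac12 .$$

Hence $J=\{j:c_j>1/2\}$ splits $\mathcal E$. ∎
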